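\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Tsf}{\mathsf{T}}

\title{Smoothed polynomial complexity of local search over\\ permutation matrices under dense perturbations}
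\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for optimization over permutation matrices, including the $L_p$-norm regularization algorithms of Jiang, Liu and Wen, refine their iterates by exchange local search. This search can take exponentially many steps. We prove that it takes polynomially many steps in expectation when the objective is a polynomial of fixed degree with bounded coefficients and all top-degree coefficients are perturbed independently. The bound holds for exchanges of any fixed size, simultaneously for all starting points and pivoting rules, and it covers Lawler's quadratic assignment problem. It follows from a theorem on $0$--$1$ polynomial optimization with arbitrary constraints and any polynomial-size set of move vectors. The same theorem gives a polynomial smoothed bound for the SWAP heuristic for bisection of a complete weighted graph, where a quasi-polynomial bound was known. It also gives one for coordination games on a complete graph with any number of strategies. The exponents in our bounds are large. For Koopmans--Beckmann instances we show that perturbing only one of the two matrices is not enough. The case in which both matrices are perturbed and the product form is kept remains open.
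\end{abstract}

\section{Introduction}\label{sec:intro}
We study local search for the problem
\begin{equation}\label{eq:prob}
\min_{X\in\Pi_n}\ f(X),
\end{equation}
where $\Pi_n$ is the set of $n\times n$ permutation matrices and $f$ is a polynomial of degree $D$ in the entries of $X$. For $D=2$ this is the quadratic assignment problem (QAP) in the general form of Lawler \cite{lawler},
\begin{equation}\label{eq:lawler}
\min_{X\in\Pi_n}\ \sum_{i<j}\sum_{a\ne b}Q_{ia,jb}X_{ia}X_{jb}+\langle C,X\rangle .
\end{equation}
It contains the Koopmans--Beckmann problem \cite{kb}
\begin{equation}\label{eq:kb}
\min_{X\in\Pi_n}\ \tr(A^{\Tsf}XBX^{\Tsf}).
\end{equation}
The cases $D=3,4$ are the cubic and quartic assignment problems.

A \emph{$k$-exchange} replaces a permutation matrix by one that differs from it in at most $k$ rows. Local search performs $k$-exchanges that decrease $f$ until none is left. It is a standard component of heuristics for \eqref{eq:prob}. The practical $L_p$ regularization algorithm of Jiang, Liu and Wen \cite{jlw} runs the $2$-exchange search to termination after every projected gradient step. In their experiments, rounding and local search raise the number of QAPLIB instances solved to zero gap from $27$ to $51$.

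The number of exchanges is bounded in \cite[Section 6.1]{jlw} by the initial optimality gap divided by the smallest positive difference between two values of $f$. If the $n!$ values are distinct, that difference is at most a $1/(n!-1)$ fraction of the range of $f$, so the estimate is far from polynomial. In the worst case no polynomial estimate exists. Already for graph bisection, a special case of \eqref{eq:kb}, the search can take exponentially many steps and finding a local minimizer is PLS-complete \cite{sy}; see \cite{hhh} for recent lower bounds for other problems. We ask whether this behavior survives a small random perturbation of the data, in the sense of smoothed analysis \cite{st}.

\subsection{Related works}
If the gain of a move does not depend on the rest of the solution, a union bound over the moves gives a polynomial smoothed bound. This is the situation for $2$-opt for the traveling salesman problem \cite{erv}; a general framework is developed in \cite{ggm}. In \eqref{eq:lawler}, the gain of an exchange depends on the whole permutation.

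For such objectives, most work concerns FLIP for Max-Cut, which moves one vertex at a time. Let $\phi$ bound the densities of the random weights. On arbitrary graphs, Etscheid and R\"oglin \cite{er} proved a quasi-polynomial bound, which Chen et al.\ \cite{cgvyz} improved to $\phi n^{O(\sqrt{\log n})}$. On complete graphs, Angel, Bubeck, Peres and Wei \cite{abpw} proved a polynomial bound that holds with high probability. Bibak, Carlson and Chandrasekaran \cite{bcc} lowered its exponent and treated Max-$3$-Cut. Boodaghians, Kulkarni and Mehta \cite{bkm} proved a polynomial bound for coordination games on complete graphs with a constant number of strategies.

Less is known when a move changes two decisions at once. For SWAP in graph bisection and for $2$-FLIP, with all pairs perturbed, Chen, Guo, Vlatakis-Gkaragkounis and Yannakakis \cite{cgvy} proved the bound $\phi n^{\mathrm{polylog}(n)}$. Michel and Scott \cite{ms} constructed graphs on which $3$-FLIP has superpolynomial smoothed complexity when only the existing edges are perturbed. We know of no earlier polynomial bound for SWAP, and of no polynomial or quasi-polynomial bound for the $2$-exchange search on \eqref{eq:lawler}.

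\subsection{Our contribution}
We prove one bound for all neighborhoods with polynomially many move vectors. Consider a multilinear polynomial of degree $D\ge2$ on $\{0,1\}^m$. Suppose that all $\binom mD$ coefficients of degree $D$ are independent, with densities at most $\phi$. Fix a set of $M$ move vectors. Theorem \ref{thm:main} shows that every descent path along which the objective drops by $\Delta$ has at most $\tau\,(1+\Delta)$ steps, where
\[
\E\,\tau\le C_D\,\phi\, m^{O(D^2)}M^{O(D)} .
\]
Every fixed moment of $\tau$ obeys a bound of the same form. The random variable $\tau$ depends only on the coefficients of degree $D$. Hence the lower-degree terms, the constraints, the starting point and the pivoting rule may all be chosen after the perturbation is seen.

For fixed $k$ and $D$, this gives polynomial smoothed complexity of the $k$-exchange search for \eqref{eq:prob} (Corollary \ref{cor:perm}). On complete graphs it gives the same for SWAP, for $k$-FLIP, and for coordination games with any number of strategies (Corollary \ref{cor:other}). Our exponents are much larger than those known for FLIP, and we have not tried to optimize them.

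The arguments in \cite{er,abpw} take a union bound over sequences of moves. They pay for every step of a sequence and gain only from linearly independent steps, so they need sequences whose rank is comparable to their length. We do not enumerate sequences. We explore a region on which the objective is almost constant by a fixed algorithm, and show that the run can be reconstructed from the positions and exact values of its linearly independent accepted steps. Only these steps are paid for. We can therefore work with regions that are polynomially larger than their rank. A minimal such region has two parts of nearly full rank, and an algebraic inequality then supplies the independent constraints that we need.

Several ingredients come from earlier work. The density estimate for integer linear forms is standard \cite{er}. Passing to a critical scale, and treating the effect of inactive variables as a free lower-order term, are ideas of \cite{abpw}. Reconstructing a run from a short record is related to the witness arguments for Pareto optima in \cite{mo,br}. Lemma \ref{lem:petridis} is Petridis's proof of Pl\"unnecke's inequality \cite{petridis} in linear form; see \cite{lecouvey,mz} for other linear versions of sumset inequalities.

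\subsection{Notation}
For $I\subseteq\{1,\dots,m\}$ we write $x_I=\prod_{i\in I}x_i$. The norm $\|\cdot\|$ is Euclidean. For a finite set $P\subset\R^m$, let $\R^P$ be the algebra of real functions on $P$. For subspaces $\cX,\cC\subseteq\R^P$, the space $\cX\cC$ is the span of the pointwise products $uv$ with $u\in\cX$ and $v\in\cC$. We write $h_j(P)$ for the dimension of the space of functions on $P$ given by polynomials of degree at most $j$.

\subsection{Organization}
Section \ref{sec:prelim} defines the model. Section \ref{sec:growth} proves the algebraic inequality, and Section \ref{sec:explore} analyzes the exploration algorithm. They are combined in Section \ref{sec:main}. Section \ref{sec:appl} contains the applications and a lower bound for \eqref{eq:kb}. Open questions are listed in Section \ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}
Fix integers $m\ge D\ge2$ and a nonempty set of \emph{moves} $\cM\subseteq\{-1,0,1\}^m\setminus\{0\}$ with $\cM=-\cM$. Put $M=|\cM|$.

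\begin{assumption}\label{ass}
The coefficients of $q(x)=\sum_{|I|=D}q_Ix_I$ are independent random variables, each with a density bounded by $\phi$, where $\phi\ge1$.
\end{assumption}

We identify $q$ with its coefficient vector. Define
\[
\psi(x)=(x_I)_{1\le|I|\le D-1}\in\R^{\nu},\qquad
\Phi(x)=\bigl(\psi(x),(x_I)_{|I|=D}\bigr),
\]
so that $\nu\le m^{D-1}$. For $c\in\R^\nu$ let
\[
f_c(x)=\langle c,\psi(x)\rangle+q(x)=\langle (c,q),\Phi(x)\rangle .
\]
On $\{0,1\}^m$, the sum of $q$ and any polynomial of degree at most $D-1$ equals some $f_c$ plus a constant.

A \emph{descent path} of $f_c$ is a sequence $x^0,\dots,x^L\in\{0,1\}^m$ with $x^{t}-x^{t-1}\in\cM$ and $f_c(x^t)<f_c(x^{t-1})$ for $1\le t\le L$. Constraints on $x$ can only remove descent paths. The quantity to be bounded is
\begin{equation}\label{eq:tau}
\tau(q)=\sup\ \frac{L}{1+f_c(x^0)-f_c(x^L)},
\end{equation}
where the supremum is over all $c\in\R^\nu$ and all descent paths of $f_c$.

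\begin{definition}
An \emph{$\cM$-tree} is a tree $T$ whose vertices are distinct points of $\{0,1\}^m$, with $y-x\in\cM$ for every edge $xy$. Its \emph{low rank} and \emph{full rank} are
\[
\rho(T)=\dim\operatorname{span}\{\psi(y)-\psi(x)\},\qquad
\bar\rho(T)=\dim\operatorname{span}\{\Phi(y)-\Phi(x)\},
\]
where $xy$ runs over the edges. The tree is \emph{$\eps$-flat} if there is a $c\in\R^\nu$ such that $|f_c(y)-f_c(x)|\le\eps$ on every edge.
\end{definition}

Whether a tree is $\eps$-flat depends on $q$ alone. There are finitely many $\cM$-trees, and all events below are semialgebraic, hence measurable. If $T$ has vertex set $P$, then connectedness gives
\begin{equation}\label{eq:ranks}
h_{D-1}(P)=\rho(T)+1,\qquad h_D(P)=\bar\rho(T)+1 .
\end{equation}

\begin{lemma}\label{lem:tree}
Let $T$ be an $\cM$-tree with $e$ edges.
\begin{enumerate}
\item[(i)] The moves of $T$ span a space of dimension at most $\rho(T)$, and $e<2^{\rho(T)}$.
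\item[(ii)] If $e\ge3$, then $T$ is the union of two subtrees that share exactly one vertex and have at least $e/3$ edges each.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The coordinates of $x$ are among those of $\psi(x)$, which gives the first claim. A point of an affine space of dimension $j$ is determined by a suitable fixed set of $j$ coordinates. Such a space therefore contains at most $2^j$ points of $\{0,1\}^m$.

(ii) Take a centroid of $T$. Each branch at this vertex has at most $(e+1)/2\le2e/3$ edges. If some branch has at least $e/3$ edges, take it as the first subtree. Otherwise collect branches until their total first reaches $e/3$, at which point it is below $2e/3$. The remaining branches form the second subtree.
\end{proof}

\section{Growth of the rank from degree $D-1$ to degree $D$}\label{sec:growth}
In this section, $P\subset\R^m$ is finite and $\cS\subseteq\R^P$ is the space of affine functions on $P$. Thus $\cS$ contains the constants and $\dim\cS^j=h_j(P)$. We show that if $P$ has two disjoint parts of nearly full rank in degree $D-1$, then the rank grows by a fixed factor in degree $D$.

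\begin{lemma}\label{lem:interp}
Let $\cX\subseteq\R^P$ be a subspace and let $B_1,B_2\subseteq P$ be disjoint. Suppose that the restriction map $\cX\to\R^{B_i}$ is onto for $i=1,2$. Then $\dim\cX\cX\cS\ge|B_1|+|B_2|$.
\end{lemma}

\begin{proof}
Let $w\in\R^{B_1\cup B_2}$ be orthogonal to the restrictions of all functions in $\cX\cX\cS$. It suffices to show that $w=0$. Choose $g\in\cS$ that is injective on $P$. For $t\in\R$ define bilinear forms on $\cX$ by
\[
\beta_{i,t}(u,v)=\sum_{x\in B_i}w_x\,(g(x)-t)\,u(x)v(x),\qquad i=1,2 .
\]
Since $uv(g-t)\in\cX\cX\cS$, we have $\beta_{1,t}=-\beta_{2,t}$. The two forms thus have the same rank for every $t$. By surjectivity, the rank of $\beta_{i,t}$ is the number of $x\in B_i$ with $w_x\ne0$ and $g(x)\ne t$.

Suppose that $w_y\ne0$ for some $y$. Changing $t$ from a value outside $g(P)$ to $g(y)$ lowers one of the two ranks by one and leaves the other unchanged. This is a contradiction.
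\end{proof}

\begin{lemma}\label{lem:petridis}
Let $\cA\subseteq\R^P$ be a subspace and let $\lambda>0$. Suppose that $\cX$ minimizes $\dim\cX\cS-\lambda\dim\cX$ over all subspaces of $\cA$. Then $\dim\cX\cS^j\le\lambda^j\dim\cX$ for all $j\ge1$.
\end{lemma}

\begin{proof}
We prove that $\dim\cX\cS\cC\le\lambda\dim\cX\cC$ for every subspace $\cC\subseteq\R^P$. The lemma follows by taking for $\cC$ the constants, then $\cS$, then $\cS^2$, and so on.

We use induction on $\dim\cC$; the case $\cC=0$ is clear. Write $\cC=\cC'\oplus\R v$ and put $\cZ=\{u\in\cX: uv\in\cX\cC'\}$. Multiplication by $v$ induces an isomorphism $\cX/\cZ\to\cX\cC/\cX\cC'$. It also induces a surjection $\cX\cS\to\cX\cS\cC/\cX\cS\cC'$ whose kernel contains $\cZ\cS$. Using the minimality of $\cX$ in the second inequality, we get
\begin{align*}
\dim\cX\cS\cC-\dim\cX\cS\cC'&\le\dim\cX\cS-\dim\cZ\cS\\
&\le\lambda(\dim\cX-\dim\cZ)=\lambda(\dim\cX\cC-\dim\cX\cC').
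\end{align*}
Adding the inequality for $\cC'$ completes the induction.
\end{proof}

\begin{theorem}\label{thm:growth}
Let $P$ be the disjoint union of $P_1$ and $P_2$, and let $h>0$. If $h_{D-1}(P)\ge h$ and $h_{D-1}(P_i)\ge3h/4$ for $i=1,2$, then
\[
h_D(P)>\Bigl(1+\frac1{40D}\Bigr)h .
\]
\end{theorem}

\begin{proof}
Suppose that $h_D(P)\le(1+\frac1{40D})h$. Let $\cA=\cS^{D-1}$ and $\lambda=1+\frac1{5D}$, and choose $\cX$ as in Lemma \ref{lem:petridis}. Since $\cX\subseteq\cX\cS$, comparison of $\cX$ with $\cA$ gives
\[
(1-\lambda)\dim\cX\le\dim\cX\cS-\lambda\dim\cX\le h_D(P)-\lambda\dim\cA .
\]
Hence
\[
(\lambda-1)(\dim\cA-\dim\cX)\le h_D(P)-\dim\cA\le\frac h{40D},
\]
and $\cX$ has codimension at most $h/8$ in $\cA$. Its restriction to $P_i$ therefore has dimension at least $5h/8$. So there are sets $B_i\subseteq P_i$ with $|B_i|\ge5h/8$ that satisfy the hypothesis of Lemma \ref{lem:interp}. Since $\cX\cX\cS\subseteq\cX\cS^D$ and $\dim\cX\le h_D(P)\le\frac{81}{80}h$, the two lemmas yield
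\[
\frac54h\le\dim\cX\cS^D\le\lambda^D\dim\cX\le e^{1/5}\cdot\frac{81}{80}h<1.24\,h,
\]
a contradiction.
\end{proof}

\section{An exploration algorithm}\label{sec:explore}
Algorithm \ref{alg} grows a tree on which $\langle\omega,\Phi(\cdot)\rangle$ changes slowly. It is used only in the analysis. Fix a total order on $\{0,1\}^m\times\cM$. Given the current tree, call a pair $(x,d)$ \emph{open} if it has not been tested, $x$ is in the tree, and $x+d$ is a point of $\{0,1\}^m$ outside the tree.

\medskip
\begin{algorithm}[H]
Given $a\in\{0,1\}^m$, a coefficient vector $\omega$, a threshold $\theta>0$ and an integer $N'\ge1$, let $T$ be the tree with the single vertex $a$.\\
\While{\textnormal{$T$ has fewer than $N'$ edges and some pair is open}}{
Test the first open pair $(x,d)$: set $v=\Phi(x+d)-\Phi(x)$.\\
If $|\langle v,\omega\rangle|\le\theta$, accept the pair and attach $x+d$ to $x$ in $T$.
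}
Return $T$.
\caption{Exploration of a flat region.}\label{alg}
\end{algorithm}
\medskip

The algorithm makes at most $N'M$ tests. It can have exponentially many outputs in $N'$, but $N'$ enters the next estimate only through the base of the power.

\begin{theorem}\label{thm:replay}
Let $q$ satisfy Assumption \ref{ass}, let $H\ge1$, and let $\xi\sim\mathcal N(0,H^2I_\nu)$ be independent of $q$. Fix $a$, $\theta$ and $N'$, and let $T$ be the output of Algorithm \ref{alg} for $\omega=(\xi,q)$. Then for all integers $R\ge r\ge1$,
\[
\Prob\bigl(\rho(T)\ge r,\ \bar\rho(T)=R\bigr)\le(2\theta N'M)^R\,H^{-r}\phi^{R-r}.
\]
\end{theorem}

\begin{proof}
Number the tests consecutively. Call a test \emph{essential} if it is accepted and its vector $v$ is outside the span of the previously accepted vectors. On the event in question there are exactly $R$ essential tests. Their numbers form a set $J=\{j_1<\dots<j_R\}$, for which there are at most $(N'M)^R$ choices. Fix $J$.

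For $u\in\R^R$ we define the \emph{replay} of $u$, which does not use $\omega$. It runs Algorithm \ref{alg}, keeps an initially empty list of vectors $v_1,v_2,\dots$, and decides a test with vector $v$ as follows.
\begin{enumerate}
\item[(a)] If the test has number $j_i$, accept it and append $v_i=v$ to the list. If this makes the list linearly dependent, abort.
\item[(b)] If its number is not in $J$ and $v$ is outside the span of the list, reject it.
\item[(c)] If its number is not in $J$ and $v=\sum_i\alpha_iv_i$ is in the span of the list, accept it exactly when $|\sum_i\alpha_iu_i|\le\theta$.
\end{enumerate}
For an integer matrix $W$ with $R$ rows, let $U_W$ be the set of $u\in[-\theta,\theta]^R$ whose replay does not abort and ends with the rows of $W$ as its list. These sets are Borel, only finitely many are nonempty, and they are pairwise disjoint. Hence
\begin{equation}\label{eq:disjoint}
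\sum_W\operatorname{vol}(U_W)\le(2\theta)^R .
\end{equation}

Suppose that the essential tests of the actual run are those in $J$, and let $W$ have their vectors as rows. Then the replay of $u=W\omega$ agrees with the actual run. This follows by induction over the tests. A test in case (a) is essential, so it was accepted and the list stays independent. A test in case (b) was rejected, since otherwise it would be essential. In case (c) we have $\sum_i\alpha_iu_i=\langle v,\omega\rangle$. Therefore $W\omega\in U_W$.

The rows of $W$ span the same space as the edge vectors $\Phi(y)-\Phi(x)$ of $T$. So on our event, $W$ has rank $R$ and its first $\nu$ columns have rank at least $r$.

Now fix any integer matrix $W$ with these two properties. Choose $r$ independent columns among its first $\nu$, and extend them to $R$ independent columns. The resulting square matrix has determinant at least $1$ in absolute value. The corresponding $R$ coordinates of $\omega$ are independent. Of these, $r$ have densities at most $1/H$, and the others have densities at most $\max\{1/H,\phi\}=\phi$. Conditioning on the remaining coordinates shows that $W\omega$ has a density bounded by $H^{-r}\phi^{R-r}$. Thus
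\[
\Prob(W\omega\in U_W)\le H^{-r}\phi^{R-r}\operatorname{vol}(U_W).
\]
Sum over $W$ using \eqref{eq:disjoint}, and then over $J$.
\end{proof}

\section{The smoothed complexity bound}\label{sec:main}
Fix an integer $s\ge1$, which will be the order of the moment, and put
\begin{equation}\label{eq:const}
K=40D,\quad N_r=2^{Ks}r^5,\quad N=N_\nu,\quad G=12\nu^2M^2N,\quad \Lambda=4NMG^K .
\end{equation}

\subsection{Large flat trees are unlikely}

\begin{theorem}\label{thm:flat}
Suppose that Assumption \ref{ass} holds and $0<\eps\le1/(2\Lambda\phi)$. Then the probability that there is an $\eps$-flat $\cM$-tree with at least $N$ edges is at most $2(\Lambda\phi\eps)^{s+1}$.
\end{theorem}

\begin{proof}
For $0\le r\le\nu$ let $\eps_r=(2-r/\nu)\eps$. These thresholds decrease from $2\eps$ to $\eps$ in steps of $\eps/\nu$. For $1\le r\le\nu$, an \emph{$r$-witness} is an $\eps_r$-flat $\cM$-tree with low rank at most $r$ and at least $N_r$ edges. A tree as in the theorem is a $\nu$-witness. Let $E_r$ be the event that $r$ is the least integer for which an $r$-witness exists. We have to bound $\sum_r\Prob(E_r)$. By Lemma \ref{lem:tree}(i), $E_r$ is empty for $r\le Ks$. Fix $r$ with $Ks<r\le\nu$; in particular $r>80$.

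\medskip
\emph{Step 1. On $E_r$, every $\eps_{r-1}$-flat $\cM$-tree $T$ with $N_r$ edges satisfies}
\begin{equation}\label{eq:step1}
\rho(T)\ge r,\qquad\bar\rho(T)>r+r/K .
\end{equation}
An $\eps_{r-1}$-flat tree of low rank $j$, where $1\le j<r$, is $\eps_j$-flat. By the minimality of $r$ it has fewer than $N_j$ edges. Applied to $T$, this gives $\rho(T)\ge r$.

Split $T$ into $T_1$ and $T_2$ by Lemma \ref{lem:tree}(ii). The same observation shows that either $\rho(T_i)\ge r$ or $\rho(T_i)^5>r^5/3$. Since $(5/4)^5>3$, in both cases
\[
\rho(T_i)\ge4r/5\ge3(r+1)/4 .
\]
Let $P_1$ be the vertex set of $T_1$, and let $P_2$ be that of $T_2$ without the common vertex. Removing one point lowers $h_{D-1}$ by at most one, so \eqref{eq:ranks} gives $h_{D-1}(P_i)\ge\rho(T_i)$. Also $h_{D-1}(P_1\cup P_2)\ge r+1$. Theorem \ref{thm:growth} with $h=r+1$ now gives $\bar\rho(T)+1>(1+1/K)(r+1)$, which proves \eqref{eq:step1}.

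\medskip
\emph{Step 2. There is a set $\cR_r\subseteq\{0,1\}^m$ of size at most $M^r$, not depending on $q$, such that on $E_r$ some $r$-witness contains a point of $\cR_r$.}

With a list of $r$ moves we associate a point $a\in\{0,1\}^m$ as follows. Put $a_i=1$ if some move of the list has a nonzero $i$th entry and the first such entry is $-1$. Otherwise put $a_i=0$. Let $\cR_r$ be the set of points obtained in this way.

Take an $r$-witness and a vertex $x^0$ of it. Orient the edges away from $x^0$, and order them so that each edge attaches a new vertex to the part already built. Record the move of an edge whenever it changes a coordinate that no earlier edge has changed. The recorded moves are linearly independent, so by Lemma \ref{lem:tree}(i) there are at most $r$ of them. Repeat the last one to obtain a list of length $r$, and let $a$ be the associated point.

The first edge that changes a coordinate $i$ starts at a vertex whose $i$th entry is $x^0_i$. Thus $a$ agrees with $x^0$ on the coordinates that vary in the tree, and $a$ is zero on the others. Translation by $a-x^0$ therefore gives an $\cM$-tree that contains $a$. A translation preserves $h_{D-1}$, and it changes a polynomial of degree $D$ only in its terms of lower degree. So the new tree is again an $r$-witness.

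\medskip
\emph{Step 3. We replace the vector $c$ of the witness by a random vector.}

For $H\ge1$, let $E_{r,H}\subseteq E_r$ be the event that, in addition, some witness as in Step 2 is made $\eps_r$-flat by a vector $c$ with $\|c\|\le H-1$. These events increase to $E_r$ as $H\to\infty$. Let $\xi\sim\mathcal N(0,H^2I_\nu)$ be independent of $q$.

Fix $q\in E_{r,H}$, such a witness $T_0$, its vector $c$, and a vertex $a\in\cR_r$ of $T_0$. Let $\cV$ be the span of the vectors $\psi(y)-\psi(x)$ over the edges of $T_0$, and let $j=\dim\cV$, so that $1\le j\le r$. After an orthogonal projection we may assume $c\in\cV$. Put $\eta=\eps/\nu^2$, and consider the cube in $\cV$ with center $c$ and side $2\eta$ in some orthonormal basis. It lies in the ball of radius $H$ about the origin. The projection of $\xi$ onto $\cV$ therefore falls in this cube with probability at least
\begin{equation}\label{eq:lower}
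e^{-1/2}\Bigl(\frac{2\eta}{\sqrt{2\pi}\,H}\Bigr)^j\ge\Bigl(\frac{\eta}{3H}\Bigr)^j\ge\Bigl(\frac{\eps}{3\nu^2H}\Bigr)^r .
\end{equation}
When it does, every edge $xy$ of $T_0$ satisfies
\[
|f_\xi(y)-f_\xi(x)|\le\eps_r+\eta\sqrt j\,\|\psi(y)-\psi(x)\|\le\eps_r+\eta\nu=\eps_{r-1}.
\]

In that case, run Algorithm \ref{alg} from $a$ with $\omega=(\xi,q)$, $\theta=\eps_{r-1}$ and $N'=N_r$. As long as its tree has fewer than $N_r$ edges, some edge of $T_0$ leaves that tree. This edge cannot have been rejected, so it is open. The output thus has $N_r$ edges. It is $\eps_{r-1}$-flat, so it satisfies \eqref{eq:step1}.

\medskip
\emph{Step 4. We compare the two probability estimates.}

Consider the event that the output of this run satisfies \eqref{eq:step1} for some $a\in\cR_r$. Step 3 bounds its probability from below. Theorem \ref{thm:replay}, with $\theta\le2\eps$, $N_r\le N$ and $R=r+i$, bounds it from above. Together they give
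\[
\Prob(E_{r,H})\Bigl(\frac{\eps}{3\nu^2H}\Bigr)^r\le M^r\sum_{i>r/K}(4\eps NM)^{r+i}H^{-r}\phi^{i}.
\]
The factors $\eps^rH^{-r}$ cancel. Letting $H\to\infty$, we obtain
\[
\Prob(E_r)\le G^r\sum_{i>r/K}(4\eps\phi NM)^i .
\]
Every pair $(r,i)$ that occurs has $Ks<r<Ki$, and hence $i\ge s+1$. Since $\sum_{r<Ki}G^r\le G^{Ki}$,
\[
\sum_r\Prob(E_r)\le\sum_{i\ge s+1}(\Lambda\phi\eps)^i\le2(\Lambda\phi\eps)^{s+1}.\qedhere
\]
\end{proof}

\subsection{Length of descent paths}

\begin{theorem}\label{thm:main}
Let $m\ge D\ge2$, let $\cM$ be a fixed symmetric set of $M$ moves, and suppose that Assumption \ref{ass} holds. Then for every integer $s\ge1$, the quantity \eqref{eq:tau} satisfies
\[
\bigl(\E\,\tau(q)^s\bigr)^{1/s}\le C_{D,s}\,\phi\,\bigl(m^{7(D-1)}M^2\bigr)^{40D+2},
\]
where $C_{D,s}$ depends only on $D$ and $s$.
\end{theorem}

\begin{proof}
Let $t\ge2$ and $\eps=1/(\Lambda\phi t)$. Suppose that no $\eps$-flat $\cM$-tree has $N$ edges. Take any $c$ and any descent path of $f_c$, with $L$ steps and total decrease $\Delta$. Its points are distinct, so any $N$ consecutive steps form an $\cM$-tree. One of these steps must decrease $f_c$ by more than $\eps$. Hence $\lfloor L/N\rfloor\le\Delta/\eps$, and $L\le(N/\eps)(1+\Delta)$.

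Put $Y=\tau(q)/(N\Lambda\phi)$. By Theorem \ref{thm:flat}, $\Prob(Y>t)\le2t^{-s-1}$ for all $t\ge2$. Therefore
\[
\E Y^s\le2^s+\int_2^\infty st^{s-1}\cdot2t^{-s-1}\,dt=2^s+s\le4^s .
\]
It follows that $(\E\,\tau(q)^s)^{1/s}\le16N^2MG^K\phi\le G^{K+2}\phi$. Finally, \eqref{eq:const} gives $G=12\cdot2^{Ks}\nu^7M^2$, and $\nu\le m^{D-1}$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Optimization over permutation matrices}
The algorithms of \cite{jlw} modify the problem as they run. They add an $L_p$ regularizer, which is constant on $\Pi_n$, and cutting planes, which only remove feasible points. They also add a negative proximal term whose center depends on earlier outputs, and hence on the data. Our bound is uniform in the lower-degree terms, so it covers all these changes.

\begin{corollary}\label{cor:perm}
Fix integers $D,k\ge2$ and $s\ge1$, and let $n\ge\max\{D,k\}$ and $\phi\ge1$. Let $f$ be a multilinear polynomial of degree at most $D$ in the entries of $X$, with coefficients in $[-1,1]$. Suppose that the coefficients of the monomials of degree $D$ whose variables lie in distinct rows and distinct columns are independent, with densities at most $\phi$. Let $L^*$ be the largest number of steps in a sequence of $k$-exchanges that strictly decreases
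\[
f(X)-\mu\|X-\hat X\|_{\mathsf F}^2
\]
at each step, for some $\mu\in[0,1]$ and some doubly stochastic matrix $\hat X$. Then
\[
\bigl(\E\,(L^*)^s\bigr)^{1/s}\le5\,C_{D,s}\,\phi\,n^{\gamma},\qquad\gamma=(14D-14+6k)(40D+2)+D .
\]
\end{corollary}

\begin{proof}
Take $m=n^2$. Let $\cM$ consist of the nonzero differences of permutation matrices that differ in at most $k$ rows. A move is specified by $k$ triples (row, old column, new column), so $M\le n^{3k}$. The other monomials of degree $D$ vanish on $\Pi_n$. We replace their coefficients by fresh independent uniform variables on $[-1,1]$, and Assumption \ref{ass} then holds.

On $\Pi_n$ the proximal term equals $2\mu\langle X,\hat X\rangle$ plus a constant, so it is linear and varies by at most $2n$. At a permutation matrix at most $n^D$ nonconstant monomials are nonzero, so $f$ varies by at most $2n^D$. Thus $L^*\le(1+2n+2n^D)\,\tau(q)\le5n^D\tau(q)$, and Theorem \ref{thm:main} applies.
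\end{proof}

For example, write any instance of \eqref{eq:lawler} or \eqref{eq:kb} in the form \eqref{eq:lawler}, and scale its coefficients to $[-\frac12,\frac12]$. Add to each $Q_{ia,jb}$ an independent uniform variable on $[-\delta,\delta]$, where $0<\delta\le\frac12$. Then the longest run of the $2$-exchange search has expected length $n^{O(1)}/\delta$.

\subsection{Graph partitioning and coordination games}
In a \emph{network coordination game} on the complete graph, each of $n$ players chooses one of $\kappa$ strategies. If players $i<j$ choose $a$ and $b$, both receive $w_{ij}(a,b)$, and a player's payoff is the sum over all partners. In a \emph{better-response step}, one player changes strategy and strictly gains.

\begin{corollary}\label{cor:other}
Let $n,\kappa\ge2$ and $\phi\ge1$. Suppose that the weights below lie in $[-1,1]$ and are independent, with densities at most $\phi$.
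\begin{enumerate}
\item[(i)] Give a weight $w_{ij}$ to every edge of the complete graph on $n$ vertices. Consider sequences of cuts with strictly monotone weights in which each step moves at most $k$ vertices. The expected maximum length of such a sequence is at most $\phi n^{O(k)}$. In particular, it is $\phi n^{O(1)}$ for SWAP, which exchanges two vertices of a bisection.
\item[(ii)] In a network coordination game on the complete graph, the expected maximum number of better-response steps is at most $\phi(n\kappa)^{O(1)}$, with an absolute exponent.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The cut weight is $\sum_{i<j}w_{ij}(x_i+x_j-2x_ix_j)$, and it varies by at most $n^2$. Apply Theorem \ref{thm:main} to this function and to its negative, with $D=2$, $m=n$ and $M\le(2n)^k$. The linear terms depend on the weights, which \eqref{eq:tau} allows.

(ii) Let $x_{ia}$ indicate that player $i$ chooses $a$. A better-response step increases the potential $\sum_{i<j}\sum_{a,b}w_{ij}(a,b)x_{ia}x_{jb}$, which varies by at most $n^2$. The products $x_{ia}x_{ib}$ with $a\ne b$ vanish on all strategy profiles, so we may give them fresh uniform coefficients. Apply Theorem \ref{thm:main} to the negative of the potential, with $D=2$, $m=n\kappa$ and $M\le n\kappa^2$.
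\end{proof}

\subsection{Perturbing one matrix is not enough}
Corollary \ref{cor:perm} perturbs each interaction coefficient separately. For a general matrix $B$ in \eqref{eq:kb}, this cannot be replaced by a perturbation of $A$ alone. The proof uses a familiar kind of gadget, in which each level makes the next one switch several times.

\begin{proposition}\label{prop:lower}
Let $n=6\ell+4$ with $\ell\ge1$. There are symmetric matrices $A^\circ,B\in[-1,1]^{n\times n}$ and a sequence of at least $3^\ell$ $2$-exchanges with the following property. For every $A$ with $\max_{i,j}|A_{ij}-A^\circ_{ij}|\le1/10$, each exchange strictly decreases the objective of \eqref{eq:kb}.
\end{proposition}

\begin{proof}
Consider signs $y_0,\dots,y_{3\ell+1}\in\{-1,1\}$. For $j\ge1$ put
\[
g_j=\begin{cases}y_{j-3}-y_{j-2}+y_{j-1},&j\ge4\text{ and }j\equiv1\pmod3,\\ y_{j-1},&\text{otherwise},\end{cases}
\qquad F(y)=-\sum_{j\ge1}10^{-j}y_jg_j .
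\]
Each $g_j$ is odd. Call $j\ge1$ \emph{unstable} if $y_jg_j<0$. Flipping an unstable sign $y_j$ decreases the $j$th term of $F$ by at least $2\cdot10^{-j}$, and changes the other terms by at most $\frac29\cdot10^{-j}$ in total.

Start with $y_0=1$ and all other signs equal to $-1$, and always flip the unstable sign of largest index. The process ends because $F$ decreases, and $y_1$ flips once. Let $j\equiv1\pmod3$ with $j<3\ell+1$, and suppose that $y_j$ flips to the value $t$. All larger indices were stable, so $(y_j,y_{j+1},y_{j+2})$ was $(-t,-t,-t)$. Before the next flip of an index at most $j$, this triple passes through $(t,-t,-t)$, $(t,t,-t)$ and $(t,t,t)$. Thus $g_{j+3}$ changes sign three times, and by our rule $y_{j+3}$ follows each change. Hence $y_{3\ell+1}$ flips at least $3^\ell$ times.

For each $j$ take two items labeled $+1$ and $-1$, and two locations $a_j$ and $b_j$. The item labeled $y_j$ occupies $a_j$ and the other occupies $b_j$, so a flip is a $2$-exchange. Let each entry of $A^\circ$ be the product of the two labels. For $i\ne j$, let $B_{a_ia_j}$ be half the coefficient of $y_iy_j$ in $F$, and let all other entries of $B$ be zero. For $A=A^\circ$ the objective equals $F$.

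The entries of $B$ in row $a_j$ and column $a_j$ have total absolute value at most $\frac{28}9\cdot10^{-j}$. Replacing $A^\circ$ by $A$ thus alters the gain of flipping $y_j$ by at most $\frac15\cdot\frac{28}9\cdot10^{-j}$. Since $\frac29+\frac{28}{45}<2$, every flip in the sequence still decreases the objective.
\end{proof}

\section{Concluding remarks}\label{sec:concl}
For polynomial objectives of fixed degree with bounded coefficients, an independent perturbation of all top-degree coefficients makes local search polynomial in expectation, provided that there are polynomially many move vectors. Nothing else about the neighborhood or the constraints is used. In particular, the result covers the $2$-exchange search of \cite{jlw} in this perturbation model. It also covers swap search for polynomial instances of the cardinality-constrained binary programs mentioned at the end of that paper.

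Three questions are not settled here. The first is the smoothed complexity for \eqref{eq:kb} when both $A$ and $B$ are perturbed. The interaction coefficients are then products of only $O(n^2)$ random variables, so Theorem \ref{thm:replay} does not apply. The second concerns sparse perturbations, such as FLIP on an arbitrary graph. Our proof needs all monomials of degree $D$, and by \cite{ms} some restriction on the moves would be necessary. The third is the correct exponent, since ours are far too large to predict running times.

\end{document}
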